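# A Short Convergence Proof for Bounded Bregman ADMM Sequences under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

## Abstract

A variant of Bregman ADMM was proposed in [1] for minimizing $f(x)+g(y)+H(x,y)$ subject to $Ax+y=b$. We give a short, self-contained proof of its convergence theorem. The function $f$ is semiconvex, $H$ is smooth, $A$ has full column rank, and $g$ is smooth relative to a strongly convex $C^2$ kernel. The two penalty parameters have a prescribed ratio and exceed an explicit threshold. Under the Kurdyka–Łojasiewicz (KL) property, every bounded sequence of iterates then has finite length and converges to a critical point. The proof treats the method as an inexact classical ADMM and ends with a single telescoping sum. It allows smaller penalties than the descent estimate of [1], and it needs the KL property only for the objective restricted to the constraint, at one cluster point.

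**Keywords:** Nonseparable Nonconvex Optimization, Bregman ADMM, Kurdyka–Łojasiewicz Inequality, Finite Length

## 1. Introduction

The subject of this paper is the problem

$$
\min\ f(x)+g(y)+H(x,y)\qquad\text{s.t.}\quad Ax+y=b. \tag{1}
$$

Here $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g$ and $H$ are continuously differentiable, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Applications to smart grids and cognitive radio are listed in [1]. We write $G(x,y)=g(y)+H(x,y)$.

The classical ADMM minimizes the augmented Lagrangian

$$
\mathcal L_\beta(x,y,\lambda)=f(x)+G(x,y)+\langle\lambda,Ax+y-b\rangle+\tfrac\beta2\|Ax+y-b\|^2
$$

first in $x$ and then in $y$, and afterwards updates $\lambda$. Guo, Han and Wu [2] analyzed it for (1) when $\nabla g$ is Lipschitz continuous. For $H=0$, Tan and Guo [3] replaced the quadratic penalty by a Bregman distance $D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. The method of [1] admits a coupling term and reads

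$$
\begin{cases}
x_{k+1}\in\arg\min_x\ \mathcal L_{\beta_1}(x,y_k,\lambda_k),\\
y_{k+1}\in\arg\min_y\ \{G(x_{k+1},y)+\langle\lambda_k,y\rangle+\beta_2D_h(-y,Ax_{k+1}-b)\},\\
\lambda_{k+1}=\lambda_k+\beta_2\big(\nabla h(Ax_{k+1}-b)-\nabla h(-y_{k+1})\big).
\end{cases} \tag{2}
$$

The main result there, [1, Theorem 3.1], concerns a bounded sequence $w_k=(x_k,y_k,\lambda_k)$ under the regularity and penalty conditions recalled in Section 3. It states that $\{w_k\}$ has finite length and converges to a critical point if

$$
\mathcal L(x,y,\lambda)=\mathcal L_{\beta_1}(x,y,\lambda)+\beta_2D_h(-y,Ax-b)
$$

is a KL function.

The only earlier proof we know is the one in [1], which follows the scheme of Bolte, Sabach and Teboulle [4]. It proves descent of $\mathcal L$ through Bregman identities, estimates $\partial\mathcal L$, and describes the set of limit points. It then makes the KL inequality uniform on that set and solves a recursion between consecutive steps. We replace these stages by three observations.

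1. The Bregman step is an inexact Euclidean step. Hence the *classical* values $E_k=\mathcal L_{\beta_1}(w_k)$ decrease, and no Bregman distance has to be estimated.
2. The KL property of $\mathcal L$ passes by restriction to the reduced objective $F(x)=f(x)+G(x,b-Ax)$.
3. The single quantity $d_k=\sqrt{E_k-E_{k+1}}$ controls the step, a subgradient of $F$, and the gap between $E_k$ and $F$. This bounds $d_k$ directly by a telescoping difference.

Several ingredients have precedents. Controlling the multiplier through the gradient of the smooth block is standard in nonconvex ADMM; see Li and Pong [5]. Themelis and Patrinos [6] compare the augmented Lagrangian with the objective. The trapping argument at one cluster point is that of Attouch, Bolte and Svaiter [7]. Square roots of merit decrements are summed in the analysis of nonmonotone methods [8] [9], and Josz, Lai and Li [10] use a desingularizing function that dominates a square root to absorb a quadratic term. Closest to the second observation, Lin, Yang, Chen and Ma [11] assume a KL exponent for the original objective at one cluster point, for Euclidean ADMM on a different problem class. Our contribution is to combine these ideas with the first observation into a direct proof for (2). No convergence result from these works is used.

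Section 2 fixes definitions. Section 3 proves convergence and its rate, and Remark 3.3 there deals with an apparent misprint in the threshold of [1]. Section 4 concludes.

## 2. Preliminaries

Throughout this section, $\Phi$ is a proper lower semicontinuous function on a Euclidean space.

**Definition 2.1.** A vector $p$ is a Fréchet subgradient of $\Phi$ at $x\in\operatorname{dom}\Phi$ if $\Phi(u)\ge\Phi(x)+\langle p,u-x\rangle+o(\|u-x\|)$. The subdifferential $\partial\Phi(x)$ consists of all limits of Fréchet subgradients at points $x_j\to x$ with $\Phi(x_j)\to\Phi(x)$.

**Remark 2.1.** We use the following elementary rules [12, Chapters 8 and 10].

1) A minimizer $x$ satisfies $0\in\partial\Phi(x)$.

2) If $u$ is $C^1$, then $\partial(\Phi+u)=\partial\Phi+\nabla u$. Also, $(x,y,\lambda)\mapsto f(x)$ has subdifferential $\partial f(x)\times\{0\}\times\{0\}$.

3) If $x_j\to x$, $\Phi(x_j)\to\Phi(x)<\infty$ and $\operatorname{dist}(0,\partial\Phi(x_j))\to0$, then $0\in\partial\Phi(x)$.

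**Definition 2.2.** The function $\Phi$ has the KL property at $x^*\in\operatorname{dom}\partial\Phi$ if there are $\rho,\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with $\varphi'$ continuous and positive on $(0,\eta)$, such that

$$
\varphi'\big(\Phi(x)-\Phi(x^*)\big)\operatorname{dist}(0,\partial\Phi(x))\ge1
$$

whenever $\|x-x^*\|\le\rho$ and $0<\Phi(x)-\Phi(x^*)<\eta$. It is a KL function if this holds at every point of $\operatorname{dom}\partial\Phi$.

**Definition 2.3.** A triple $(x,y,\lambda)$ is a critical point if

$$
-\nabla_xH(x,y)-A^T\lambda\in\partial f(x),\qquad \lambda=-\nabla_yG(x,y),\qquad Ax+y=b.
$$

These conditions are equivalent to $0\in\partial\mathcal L_\beta(x,y,\lambda)$, for any $\beta$.

The following fact is well known.

**Lemma 2.1.** *Let $u$ be $C^1$ on an open convex set. Then $\nabla u$ is $c$-Lipschitz if and only if both functions $\frac c2\|\cdot\|^2\pm u$ are convex.*

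**Proof.** If $u$ is $C^2$, both properties say that the eigenvalues of $\nabla^2u$ lie in $[-c,c]$. In general, mollify $u$. Each property passes to the mollifications, on slightly smaller convex sets, and passes back to $u$ in the limit. ∎

## 3. Convergence Analysis

The optimality conditions of the two subproblems in (2), combined with the multiplier update, give

$$
-\nabla_xH(x_{k+1},y_k)-A^T\big(\lambda_k+\beta_1(Ax_{k+1}+y_k-b)\big)\in\partial f(x_{k+1}), \tag{3}
$$

$$
\lambda_k=-\nabla_yG(x_k,y_k)\qquad(k\ge1). \tag{4}
$$

The following assumption is in force for all lemmas and theorems of this section.

**Assumption 3.1.** The sequence $\{w_k\}$ generated by (2) is bounded, and the following hold.

1) The function $f+\frac\omega2\|\cdot\|^2$ is convex for some $\omega\ge0$.

2) The kernel $h:\mathbb R^m\to\mathbb R$ is $C^2$ and $\mu_h$-strongly convex with $\mu_h>0$, and $Lh\pm g$ are convex for some $L>0$. Moreover, $\nabla h$ is $L_h$-Lipschitz on an open ball $B$ centered at $0$ that contains the closures of $\{y_k\}$ and $\{Ax_k-b\}$.

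3) The gradient $\nabla H$ is Lipschitz on bounded sets, with constant $M$ on $\{(x_k,y_k)\}$. For every $k$, $\nabla_yH(x_k,\cdot)$ is $L_2$-Lipschitz and $\nabla_xH(\cdot,y_k)$ is $L_3$-Lipschitz.

4) $A^TA\succeq\mu I$ with $\mu>0$, and $\beta_1=L_h\beta_2$ with $\beta_2>0$.

5) With $\ell=LL_h$, $\sigma=\beta_2\mu_h$ and $\tau=(L_h+\mu_h)/(\beta_2\mu_h^2)$,

$$
\delta_x:=\frac{\beta_1\mu-\omega-L_3}{2}-\tau M^2>0,\qquad
\delta_y:=\frac{\sigma-\ell-L_2}{2}-\tau(\ell^2+M^2)>0.
$$

**Remark 3.1.** Items 1)–4) follow from Assumption 3.1 of [1], where $\nabla h$ is Lipschitz on every bounded set. The lower bounds on $f,g,H$ imposed there are not needed. The penalty condition of [1] is that the constant $\delta$ in its Lemma 3.1 be positive, that is, that both coefficients in its inequality (48) be negative. This is item 5) with $L_h+2\mu_h$ in place of $L_h+\mu_h$, and $\sigma\mu$ in place of $\beta_1\mu$. Since $\sigma\le\beta_1$, it implies item 5).

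By Lemma 2.1, the functions

$$
\tfrac\ell2\|\cdot\|^2\pm g=L\big(\tfrac{L_h}2\|\cdot\|^2-h\big)+(Lh\pm g)
$$

are convex on $B$. By the same lemma, $\nabla g$ is therefore $\ell$-Lipschitz on $B$.

From now on $k\ge1$, and constants in $O(\cdot)$ do not depend on $k$. We put

$$
E_k=\mathcal L_{\beta_1}(w_k),\qquad r=Ax_{k+1}+y_{k+1}-b,\qquad \Delta x=x_{k+1}-x_k,
$$

and define $\Delta y$ and $\Delta\lambda$ like $\Delta x$.

**Lemma 3.1.** *The sequence $\{E_k\}$ is nonincreasing, and $d_k=\sqrt{E_k-E_{k+1}}$ satisfies*

$$
\|w_{k+1}-w_k\|+\|r\|=O(d_k).
$$

**Proof.** The multiplier update says that $\Delta\lambda=Qr$, where $Q=\beta_2\int_0^1\nabla^2h(-y_{k+1}+tr)\,dt$ is symmetric with $\sigma I\preceq Q\preceq\beta_1I$. Hence

$$
\sigma\|r\|\le\|\Delta\lambda\|,\qquad \|\beta_1r-\Delta\lambda\|\le(\beta_1-\sigma)\|r\|. \tag{5}
$$

By (4) and the Lipschitz bounds on $\nabla g$ and $\nabla H$,

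$$
\|\Delta\lambda\|^2\le2M^2\|\Delta x\|^2+2(\ell^2+M^2)\|\Delta y\|^2. \tag{6}
$$

We follow $\mathcal L_{\beta_1}$ through the three updates. The function $\mathcal L_{\beta_1}(\cdot,y_k,\lambda_k)$ is $(\beta_1\mu-\omega-L_3)$-strongly convex and is minimized at $x_{k+1}$. So the $x$-update lowers $\mathcal L_{\beta_1}$ by at least $\frac12(\beta_1\mu-\omega-L_3)\|\Delta x\|^2$.

The function $\mathcal L_{\beta_1}(x_{k+1},\cdot,\lambda_k)$ is $(\beta_1-\ell-L_2)$-strongly convex on $B$. By (4), its gradient at $y_{k+1}$ is $\beta_1r-\Delta\lambda$. So the $y$-update changes $\mathcal L_{\beta_1}$ by at most

$$
\langle\beta_1r-\Delta\lambda,\Delta y\rangle-\frac{\beta_1-\ell-L_2}{2}\|\Delta y\|^2
\le\frac{\beta_1-\sigma}{2}\|r\|^2-\frac{\sigma-\ell-L_2}{2}\|\Delta y\|^2,
$$

where we used (5) and $2\|r\|\|\Delta y\|\le\|r\|^2+\|\Delta y\|^2$.

The $\lambda$-update adds $\langle\Delta\lambda,r\rangle$. By (5),

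$$
\frac{\beta_1-\sigma}{2}\|r\|^2+\langle\Delta\lambda,r\rangle\le\frac{\beta_1+\sigma}{2\sigma^2}\|\Delta\lambda\|^2=\frac\tau2\|\Delta\lambda\|^2.
$$

Adding the three changes and inserting (6) gives

$$
E_k-E_{k+1}\ge\delta_x\|\Delta x\|^2+\delta_y\|\Delta y\|^2.
$$

Thus $\Delta x$ and $\Delta y$ are $O(d_k)$. By (6) and (5), so are $\Delta\lambda$ and $r$. ∎

Next we compare $E_k$ with $F(x)=f(x)+G(x,b-Ax)$. By Remark 2.1,

$$
\partial F(x)=\partial f(x)+\nabla_xH(x,b-Ax)-A^T\nabla_yG(x,b-Ax). \tag{7}
$$

**Lemma 3.2.** *There is $C>0$ such that, for all $k\ge1$,*

$$
\|w_{k+1}-w_k\|\le Cd_k,\qquad |E_k-F(x_{k+1})|\le Cd_k^2,\qquad \operatorname{dist}(0,\partial F(x_{k+1}))\le Cd_k. \tag{8}
$$

**Proof.** The first bound is in Lemma 3.1. Let $z=b-Ax_{k+1}\in B$, so that $y_{k+1}-z=r$. By (4),

$$
E_{k+1}-F(x_{k+1})=\big[G(x_{k+1},y_{k+1})-G(x_{k+1},z)-\langle\nabla_yG(x_{k+1},y_{k+1}),r\rangle\big]+\tfrac{\beta_1}2\|r\|^2.
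$$

The bracket is a first-order Taylor remainder, so the right side is $O(\|r\|^2)=O(d_k^2)$. Since $E_k=E_{k+1}+d_k^2$, the second bound follows.

By (3), (4) and (7), the set $\partial F(x_{k+1})$ contains

$$
\big[\nabla_xH(x_{k+1},z)-\nabla_xH(x_{k+1},y_k)\big]+A^T\big[\nabla_yG(x_k,y_k)-\nabla_yG(x_{k+1},z)\big]-\beta_1A^T(y_k-z).
$$

Each term is $O(d_k)$, because $\Delta x$ and $y_k-z=r-\Delta y$ are $O(d_k)$ and $\nabla G$ is Lipschitz on bounded subsets of $\mathbb R^n\times B$. ∎

To pass between $F$ and $\mathcal L$, we use the continuous map

$$
W(x)=\big(x,\ b-Ax,\ -\nabla_yG(x,b-Ax)\big).
$$

**Lemma 3.3.** *Let $x^*$ be a cluster point of $\{x_k\}$. Then $E_k\downarrow F(x^*)$, $d_k\to0$, and $W(x^*)$ is a critical point. If $\mathcal L$ is a KL function, then $F$ has the KL property at $x^*$.*

**Proof.** The lower semicontinuous function $\mathcal L_{\beta_1}$ is bounded below on bounded sets. Hence $E_k$ has a finite limit $E_*$ and $d_k\to0$. By (8), $F(x_k)\to E_*$.

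Comparing $x_{k+1}$ with $x^*$ in the $x$-subproblem gives $f(x_{k+1})\le f(x^*)+O(\|x_{k+1}-x^*\|)$. Together with lower semicontinuity, this shows that $f(x_k)\to f(x^*)$ along a subsequence converging to $x^*$. Thus $F(x^*)=E_*$. Now (8) and Remark 2.1 give $0\in\partial F(x^*)$, which by (7) says that $W(x^*)$ is a critical point.

The two penalty terms of $\mathcal L$ are nonnegative $C^1$ functions that vanish when $Ax+y=b$. Their gradients therefore vanish there too, and so

$$
\mathcal L(W(x))=F(x),\qquad \partial\mathcal L(W(x))=\partial F(x)\times\{0\}\times\{0\}. \tag{9}
$$

Since $W$ is continuous, the KL inequality for $\mathcal L$ near $W(x^*)$ restricts to the KL inequality for $F$ near $x^*$, with the same $\varphi$. ∎

We can now prove the main theorem.

**Theorem 3.1.** *Let Assumption 3.1 hold. Suppose that $\mathcal L$ is a KL function, or only that $F$ has the KL property at one cluster point of $\{x_k\}$. Then*

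$$
\sum_{k=0}^\infty\|w_{k+1}-w_k\|<\infty,
$$

*and $\{w_k\}$ converges to a critical point.*

**Proof.** By Lemma 3.3, in either case $F$ has the KL property at a cluster point $x^*$, with some data $\rho,\eta,\varphi$. Put

$$
e_k=E_k-F(x^*)\downarrow0,\qquad \psi(t)=2C\varphi(t/2)+\sqrt{8Ct}.
$$

The function $\psi$ is concave and continuous, with $\psi(0)=0$ and $\psi'(t)=C\varphi'(t/2)+\sqrt{2C/t}$. Choose $N$ such that

$$
\|x_N-x^*\|+C\psi(e_N)\le\rho/2,
$$

and such that $Cd_k\le\rho/2$ and $e_k+Cd_k^2<\eta$ for all $k\ge N$.

Suppose that $k\ge N$ and $\|x_{k+1}-x^*\|\le\rho$. We claim that

$$
\psi'(e_k)\,d_k\ge1\qquad\text{if } e_k>0. \tag{10}
$$

If $e_k\le2Cd_k^2$, the second term of $\psi'$ gives (10). Otherwise (8) yields $e_k/2<F(x_{k+1})-F(x^*)<\eta$. As $\varphi'$ is nonincreasing, the KL inequality and (8) then give $1\le C\varphi'(e_k/2)\,d_k$, which proves (10).

Since $\psi$ is concave and $e_k-e_{k+1}=d_k^2$, it follows from (10) that

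$$
d_k\le\psi(e_k)-\psi(e_{k+1}). \tag{11}
$$

This is also true when $e_k=0$, since then $d_k=0$.

By induction, (11) holds for every $k\ge N$. Indeed, if it holds for the indices $N,\dots,k-1$ (an empty condition when $k=N$), then

$$
\|x_{k+1}-x^*\|\le\|x_N-x^*\|+C\psi(e_N)+Cd_k\le\rho,
$$

so it holds for $k$. Summing (11), we obtain

$$
\sum_{j\ge k}\|w_{j+1}-w_j\|\le C\psi(e_k)\qquad(k\ge N). \tag{12}
$$

Thus $\{w_k\}$ has finite length and converges. Because $r\to0$ and (4) holds, the limit is $W(x^*)$, which is a critical point by Lemma 3.3. ∎

The same inequalities give the rates, whose form goes back to Attouch and Bolte [13].

**Theorem 3.2.** *Let Assumption 3.1 hold and let $w_k\to w^*=(x^*,y^*,\lambda^*)$. Suppose that $\mathcal L$ at $w^*$, or $F$ at $x^*$, has the KL property with $\varphi(s)=cs^{1-\theta}$, where $c>0$ and $\theta\in[0,1)$.*

1) *If $\theta\le\frac12$, then $\|w_k-w^*\|=O(q^k)$ for some $q\in(0,1)$.*

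2) *If $\theta>\frac12$, then $\|w_k-w^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

**Proof.** By (9), we may assume the hypothesis on $F$. We may also assume that every $e_k$ is positive, since otherwise $\{w_k\}$ is eventually constant. Let $\vartheta=\max\{\theta,\frac12\}$. By (10) and (12), there is $\gamma>0$ such that, for large $k$,

$$
e_k-e_{k+1}\ge\gamma e_k^{2\vartheta},\qquad \|w_k-w^*\|=O(e_k^{1-\vartheta}).
$$

If $\vartheta=\frac12$, then $e_k$ decays geometrically. If $\theta>\frac12$, convexity of $t\mapsto t^{1-2\theta}$ gives $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)\gamma$. Hence $e_k=O(k^{-1/(2\theta-1)})$. ∎

**Remark 3.2.** In [1, Theorem 3.2], finite termination is asserted when $\mathcal L$ has exponent $\theta=0$ at $w^*$. This case cannot occur. The function $\mathcal L_{\beta_1}(x^*,\cdot,\lambda^*)$ is strongly convex on $B$ and stationary at $y^*$, and $\mathcal L\ge\mathcal L_{\beta_1}$ with equality at $w^*$. So $\mathcal L(x^*,y,\lambda^*)>\mathcal L(w^*)$ for $y\ne y^*$ near $y^*$, while $\operatorname{dist}(0,\partial\mathcal L(x^*,y,\lambda^*))\to0$ as $y\to y^*$.

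**Remark 3.3.** Solved for $\beta_2$, the condition $\delta>0$ of [1] is $\beta_2>\max\{\beta_x,\beta_y\}$, where

$$
\beta_x=\frac{a_x+\sqrt{a_x^2+8\mu_h^3\mu(L_h+2\mu_h)M^2}}{2\mu_h^3\mu},\qquad
\beta_y=\frac{a_y+\sqrt{a_y^2+8\mu_h^3(L_h+2\mu_h)(\ell^2+M^2)}}{2\mu_h^3},
$$

with $a_x=\mu_h^2(\omega+L_3)$ and $a_y=\mu_h^2(\ell+L_2)$. As we read formulas (49) and (50) of [1], they omit the factor $\mu_h^2$ from $a_x$ and $a_y$. For $\mu_h\le1$ the omission does not lower the threshold, so Theorem 3.1 covers that version too. For $\mu_h>1$ the factor must be restored, because the theorem is otherwise false.

To see this, take $m=n=1$, $A=1$, $b=0$, and let $f$ be the indicator function of $\{0\}$. Let $g(y)=H(x,y)=\cos y$ and $h(y)=y^2$. We may use $\mu_h=L_h=2$, $L=\frac12$ and $\omega=\mu=M=L_2=L_3=1$. Without the factor, both thresholds are below $1.87$. The function $\mathcal L$ is KL, being analytic on its domain $\{x=0\}$. For $\beta_2=6/\pi>1.9$ the $y$-subproblem is strongly convex, and substitution shows that

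$$
w_k=\big(0,\ (-1)^k\pi/6,\ (-1)^k\big)
$$

satisfies (2). This sequence is bounded and does not converge.

## 4. Conclusions

Under Assumption 3.1, the convergence of (2) rests on the three estimates (8) and the telescoping inequality (11). The kernel affects these estimates only through the two bounds (5) and the Lipschitz constant $\ell$, and the KL inequality is applied only to the reduced objective at one point. This proves the main theorem of [1], with its penalty condition $\delta>0$, and the accompanying rates. Boundedness of the iterates remains a hypothesis, as it is in [1], and we do not claim that the penalty threshold is optimal.
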